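\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\AB}{\mathcal A_{\mathcal B}}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Numerical approximation of the spectrum]
{Numerical approximation of the spectrum of dissipative systems without smallness or Riesz basis assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dissipative systems, Spectral abscissa, Projection method, Uniform eigenvalue approximation, Spurious eigenvalues.}

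\begin{document}

\begin{abstract}
We study the modal projection method for a bounded perturbation of a skew-adjoint operator with compact resolvent. For eigenvalues far enough from the discarded frequencies we prove an error bound governed by the local number of unperturbed frequencies. For second order systems we deduce a characterization: every bounded damping admits a uniform approximation of the spectrum, after removal of a number of eigenvalues independent of the discretization, if and only if the number of frequencies in a unit interval is bounded. This eliminates the simplicity, smallness, Riesz basis and off-diagonal decay hypotheses from a theorem of Ammari and Castro. For the Schr\"odinger and hinged plate equations on a cube, with bounded damping that is Riemann integrable if the dimension exceeds two, it suffices to remove a frequency band of fixed width. For the wave equation on a square we exhibit small positive analytic dampings for which no such band suffices.
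\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The best decay rate of a semigroup $S(t)$ on a Hilbert space is the number
\begin{equation}\label{rate}
\inf\Big\{\omega\in\mathbb R:\ \sup_{t\ge0}e^{-\omega t}\|S(t)\|<\infty\Big\}.
\end{equation}
For damped strings and beams it equals the spectral abscissa of the generator (see \cite{CZ,ADZ}). For damped waves in higher dimension the spectral abscissa is one of the two terms in the formula of G.~Lebeau \cite{Le}. To compute it, eigenvalues must be approximated uniformly in their index, since one spurious eigenvalue can spoil the supremum. Finite differences and finite elements distort the high frequencies, which have to be filtered out (see \cite{IZ,AL}).

K.~Ammari and C.~Castro \cite{AC} considered generators $\AB=\cA_0-\cB$, with $\cA_0$ skew-adjoint and $\cB$ bounded, and projected them on the first $2N$ eigenvectors of $\cA_0$. For a fixed eigenvalue, the analysis of this method goes back to J.~Osborn \cite{Os}. The main result of \cite{AC}, Theorem 3.1 there, states that for each tolerance all but $2r$ discrete eigenvalues are accurate, with $r$ independent of $N$. It has five hypotheses. The eigenvalues of $\cA_0$ are simple (H1), their gaps exceed $2\|\cB\|$ (H2), and their moduli are at least $\|\cB\|$ (H3). The eigenvectors of $\AB$ form a Riesz basis (H4), and the matrix of $\cB$ has uniformly small off-diagonal tails (H5). The application to the spectral abscissa also requires the real parts of the eigenvalues to converge (H6). On the basis of their experiments, Ammari and Castro suggested that H2 and H3 could be relaxed. They also tested the method on the wave equation in a square, which their theorem does not cover.

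A small example shows what can be expected without these hypotheses. Take $k$ modes of frequency $0$ and one mode of frequency $R$, and couple them by a cyclic permutation. The eigenvalues solve $w^k(w-iR)=1$, so $k$ of them have modulus close to $R^{-1/k}$. If the last mode is discarded, the matrix becomes nilpotent. Thus the error is a power of the distance to the discarded frequency, and the exponent depends on how many modes interact.

Here we prove that nothing essentially worse can happen, and we examine how far the uniform approximation extends.

\begin{itemize}
\item Let $\cA_0$ be skew-adjoint with compact resolvent, $\|\cB\|\le b$ and $1<\kappa\le2$. Consider an eigenvalue whose imaginary part is at distance $R$ from the discarded frequencies and has $m$ frequencies within distance $Lb$. Its error is at most $Cb(b/R)^{1/\lfloor\kappa m\rfloor}$, provided this bound does not exceed $b$ (Theorem \ref{main}). Multiplicities are respected, and $L,C$ depend only on $\kappa$. No exponent larger than $1/m$ is possible (Proposition \ref{opt}).

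\item For second order systems, the conclusion of \cite[Theorem 3.1]{AC} holds for all bounded $\cB$ if and only if the number of frequencies in a unit interval is bounded (Corollary \ref{char}). This condition follows from H1--H2 when $\cB\neq0$, and it replaces all of H1--H5. Hypothesis H6 is not needed either (Corollary \ref{absc}).

\item For the Schr\"odinger and hinged plate equations on a cube of dimension $d$, uniform approximation holds outside a frequency band whose width does not depend on the discretization (Theorem \ref{cube}). The damping is any bounded function, Riemann integrable if $d\ge3$.

\item For the wave equation on a square this is false. For explicit, arbitrarily small, positive analytic dampings, spurious eigenvalues occur arbitrarily far below the cut-off, and the conclusion of \cite[Theorem 3.1]{AC} fails (Theorem \ref{square}). The spectral abscissa can still be computed, for every bounded damping, with a logarithmic filter.
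\end{itemize}

The proof of Theorem \ref{main} combines classical tools. Counting eigenvalues by local determinants is an idea of A.~Markus and V.~Matsaev \cite{MM}. Schur complements were used for Fourier discretizations of self-adjoint operators by G.~Dusson, I.~Sigal and B.~Stamm \cite{DSS}. Matching eigenvalues by a homotopy and Chebyshev's inequality is standard for matrices (see \cite[Chapter VIII]{Bh}), where it gives the inverse of the matrix size as exponent. Our point is that a local count can replace the size. A different failure of Galerkin methods on a rectangle was found by K.~Liu, L.~Lu and Q.~Zhang \cite{LLZ}. There uniform exponential stability is lost, for a basis that does not diagonalize the undamped operator.

Section \ref{s2} fixes the setting. Section \ref{s3} contains the main theorem, its corollaries and their proofs. In Section \ref{s4} we write the method in matrix form and prove lower bounds for the error. Section \ref{s5} treats the examples.

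\section{Abstract setting}\label{s2}

Let $\cA_0$ be a skew-adjoint operator with compact resolvent on an infinite dimensional complex Hilbert space $\cH$. We fix an orthonormal basis of \emph{modes} $V_j$, with $\cA_0V_j=i\omega_jV_j$, and call the real numbers $\omega_j$ the \emph{frequencies}. Let $\cB$ be bounded and let $b>0$ satisfy $\|\cB\|\le b$. We consider
\begin{equation}\label{first}
\dot Y=\AB Y,\qquad \AB=\cA_0-\cB .
\end{equation}
The system is dissipative when $\re\langle\cB Y,Y\rangle\ge0$, but our estimates do not use this sign. The operator $\AB$ has compact resolvent, and a Neumann series gives
\begin{equation}\label{neumann}
\|(z-\AB)^{-1}\|\le\big(\dist(z,\sigma(\cA_0))-b\big)^{-1}
\quad\text{if }\dist(z,\sigma(\cA_0))>b .
\end{equation}
In particular every eigenvalue lies within distance $b$ of some $i\omega_j$. Eigenvalues and frequencies are always counted with algebraic multiplicity. We write $\omega(\cB)$ for the rate \eqref{rate} and
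$$
\mu(\AB)=\sup\{\re\nu:\ \nu\in\sigma(\AB)\}
$$
for the spectral abscissa, with $\sup\emptyset=-\infty$.

The main example is the second order system
\begin{equation}\label{second}
\ddot x+Ax+BB^*\dot x=0,
\end{equation}
where $A$ is positive and self-adjoint with compact inverse on a Hilbert space $H$, and $B$ is bounded. Let $(v_j)_{j\ge1}$ be an orthonormal basis with $Av_j=\omega_j^2v_j$ and $0<\omega_1\le\omega_2\le\cdots$. Then \eqref{second} has the form \eqref{first} on $\cH=\mathcal D(A^{1/2})\times H$, with $\cA_0(x,y)=(y,-Ax)$ and $\cB(x,y)=(0,BB^*y)$. The modes are indexed by $\Z^*=\Z\setminus\{0\}$:
$$
\omega_{-j}=-\omega_j,\qquad V_{\pm j}=\tfrac1{\sqrt2}\big(v_j/(\pm i\omega_j),\,v_j\big),\qquad j\ge1 .
$$

Some of our statements involve the density condition
\begin{equation}\tag{D}\label{D}
\sup_{t\in\mathbb R}\ \#\{j:\ t\le\omega_j\le t+1\}<\infty .
\end{equation}
Under this condition the spectral abscissa gives the decay rate, by the following special case of a theorem on bounded perturbations of normal operators.

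\begin{theorem}[Renardy \cite{Re}]\label{ren}
If \eqref{D} holds, then $\omega(\cB)=\mu(\AB)$ for every bounded $\cB$.
\end{theorem}

\section{Numerical approximation of the spectrum}\label{s3}

A \emph{modal projection} is the orthogonal projection $P$ on the span of finitely many modes. The other modes and their frequencies are said to be \emph{discarded}. The discrete operator $\cA^P$ is the restriction of $P\AB$ to $P\cH$. For $t\in\mathbb R$ we set
$$
R(t)=\min\{|\omega_j-t|:\ PV_j=0\},\qquad
m(t)=\#\{j:\ |\omega_j-t|\le Lb\},
$$
where $L$ is the constant in the theorem below. A \emph{pairing} is a bijection between part of the list of eigenvalues of $\cA^P$ and part of the list of eigenvalues of $\AB$. Corresponding eigenvalues are called \emph{partners}.

\begin{theorem}\label{main}
For each $\kappa\in(1,2]$ there are constants $L,C\ge1$, depending only on $\kappa$, such that for all $\cA_0,\cB,b,P$ as above there is a pairing with the following properties. Let $\zeta$ be an eigenvalue of $\cA^P$ or of $\AB$, put $m=m(\im\zeta)\ge1$, and suppose that $R=R(\im\zeta)>0$.
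\begin{itemize}
\item[(i)] If
$$
\delta:=C\Big(\frac bR\Big)^{1/\lfloor\kappa m\rfloor}\le1,
$$
then $\zeta$ has a partner at distance at most $b\delta$.
\item[(ii)] Let $0<\gamma\le1$ and let $q\ge1$ be an integer. If $\AB$ has at most $q$ eigenvalues in the disc $|z-\zeta|\le\gamma b$, and
$$
\delta':=4\Big(\frac{C^m\,b}{\gamma^{2m}R}\Big)^{1/q}\le\frac\gamma2,
$$
then $\zeta$ has a partner at distance at most $b\delta'$.
\end{itemize}
\end{theorem}

\begin{remark}
The bound in (i) uses only the frequencies and $b$. The constants given by the proof are large, and we have not optimized them.
\end{remark}

\begin{remark}
Part (ii) gives a first order rate in the situation of \cite{AC}. Suppose that $0\le\cB\le b$ and that the frequencies are simple with gaps larger than $2b$. Since $\|\cB-b/2\|\le b/2$, the spectrum consists of one eigenvalue in each disc $|z-i\omega_j+b/2|\le b/2$. We may take $q=1$ and $\gamma=1/2$, and we have $m\le L+1$. The error is then $O(b^2/R)$ for large $R/b$, with an absolute constant.
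\end{remark}

For the operator $\cA_0$ of a second order system, let $\cA^N$ be the discrete operator on the span of $V_{\pm1},\dots,V_{\pm N}$. Let $(\eta_p^N)_{1\le|p|\le N}$ and $(\nu_p)_{p\in\Z^*}$ be the eigenvalues of $\cA^N$ and $\AB$, in order of nondecreasing imaginary part. The conclusion of \cite[Theorem 3.1]{AC} is that for each $\varepsilon>0$ there is an integer $r$ such that
\begin{equation}\tag{U}\label{U}
\dist(\eta_p^N,\sigma(\AB))\le\varepsilon,\quad
\dist(\nu_p,\sigma(\cA^N))\le\varepsilon
\qquad\text{for } N>r,\ |p|\le N-r .
\end{equation}

\begin{corollary}\label{char}
For the operator $\cA_0$ of a second order system, the following are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{D} holds.
\item[(b)] For every bounded $\cB$ and every $\varepsilon>0$, \eqref{U} holds for some $r$.
\item[(c)] For some $\beta>0$, the same is true for all systems \eqref{second} with $\|BB^*\|\le\beta$.
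\end{itemize}
In that case one can take $r=O(\varepsilon^{-\lfloor\kappa m_*\rfloor})$ as $\varepsilon\to0$, where $m_*=\sup_tm(t)$.
\end{corollary}

The next result concerns the spectral abscissa and applies to any $\cA_0$ as in Section \ref{s2}.

\begin{corollary}\label{absc}
Let $P_N$ be modal projections, and let $\Lambda_N$ be the smallest modulus of a frequency discarded by $P_N$. Suppose that
\begin{equation}\label{filter}
T_N\to\infty,\qquad \Lambda_N-T_N\to\infty,\qquad
\max_{|t|\le T_N}m(t)=o\big(\log(\Lambda_N-T_N)\big).
\end{equation}
Then, for large $N$, every eigenvalue of $\cA^{P_N}$ or $\AB$ in the strip $|\im z|\le T_N$ has a partner within a distance $\varepsilon_N\to0$, and
\begin{equation}\label{muN}
\mu_N:=\sup\{\re\eta:\ \eta\in\sigma(\cA^{P_N}),\ |\im\eta|\le T_N\}\longrightarrow\mu(\AB).
\end{equation}
Under \eqref{D}, the third condition in \eqref{filter} follows from the second, and the limit is $\omega(\cB)$.
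\end{corollary}

This gives a convergent algorithm whenever $\Lambda_N\to\infty$.
\begin{enumerate}
\item[Step 1.] From the frequencies and $b$, choose $T_N$ satisfying \eqref{filter}. Any sequence tending to infinity slowly enough will do.
\item[Step 2.] Compute the eigenvalues of $\cA^{P_N}$ and delete those with $|\im\eta|>T_N$.
\item[Step 3.] Return the largest real part of the remaining ones.
\end{enumerate}
We claim no rate in \eqref{muN}, since the rightmost eigenvalues may have arbitrarily high frequency. We now prove the three statements.

\begin{proof}[Proof of Theorem \ref{main}]
Dividing the operators by $b$, we assume $b=1$. Choose $L$ so large that $\rho=L-2$ and $K=2L+2$ satisfy
$$
\rho>16,\qquad \log K\le\kappa\log(\rho/8),
$$
and put $C=4K^5$.

\medskip
{\bf Step 1.} Construction of the pairing. Let $Q=I-P$ and $W=P\cB Q+Q\cB P$. For $0\le s\le1$ set
$$
\cB_s=\cB-(1-s)W=\tfrac{1+s}2\,\cB+\tfrac{1-s}2\,(P-Q)\cB(P-Q),\qquad \cA(s)=\cA_0-\cB_s .
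$$
Then $\|\cB_s\|\le1$, $\cA(1)=\AB$ and $\cA(0)=\cA^P\oplus\cA^Q$, where $\cA^Q$ is the compression of $\AB$ to $Q\cH$. Let
$$
Z=\bigcup_{0\le s\le1}\sigma(\cA(s)).
$$
In each connected component of $Z$ that contains the same finite number of eigenvalues of $\cA^P$ and of $\AB$, we pair these eigenvalues arbitrarily. This pairing has the following property.

\begin{itemize}
\item[$(*)$] Let $\mathcal O$ be an open disc or rectangle with $\partial\mathcal O\cap Z=\emptyset$ and $\mathcal O\cap\sigma(\cA^Q)=\emptyset$. Then every eigenvalue of $\cA^P$ or $\AB$ in $\mathcal O$ has a partner in $\mathcal O$.
\end{itemize}
Indeed, the Riesz projection of $\cA(s)$ for $\mathcal O$ is continuous in $s$ and has constant finite rank. The eigenvalues in $\mathcal O$ can therefore be listed as continuous functions of $s$ (see \cite[II.5.2 and IV.3.5]{Ka}). Each of these functions stays in one component of $Z$, and every component that meets $\mathcal O$ lies in $\mathcal O$. Comparing $s=0$ with $s=1$ gives $(*)$.

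\medskip
{\bf Step 2.} Reduction to a matrix of order $m$. Fix $t$ with $m=m(t)\ge1$. Replacing $\cA_0$ by $\cA_0-it$, we assume $t=0$. Let $E$ project on the $m$ modes with $|\omega_j|\le L$, and let $\mathbb D=\{|z-2|\le\rho\}$. If $z\in\mathbb D$ and $|\omega_j|>L$, then $|z-i\omega_j|>2$. Hence the compression of $z-\cA(s)$ to $(I-E)\cH$ has a holomorphic inverse $G_s(z)$ of norm at most $1$. We extend it by zero on $E\cH$.

On $E\cH$ consider the Schur complement
$$
F_s(z)=E(z-\cA_0+\cB_s)E-E\cB_sG_s(z)\cB_sE,\qquad \|F_s(z)\|\le K .
$$
Block elimination transforms $z-\cA(s)$ into $F_s(z)\oplus I$ by holomorphic invertible factors. So the zeros of $\det F_s$ in $\mathbb D$ are the eigenvalues of $\cA(s)$, with their algebraic multiplicities (see \cite{GS}). Moreover $F_1(2)^{-1}=E(2-\AB)^{-1}E$ has norm at most $1$, by \eqref{neumann}. Thus $f=\det F_1$ satisfies
\begin{equation}\label{fb}
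|f|\le K^m\ \text{ on }\mathbb D,\qquad |f(2)|\ge1 .
\end{equation}

\medskip
{\bf Step 3.} A lower bound for $f$. Let $z_1,\dots,z_n$ be the zeros of $f$ in $|z-2|\le8$, and write
$$
f(z)=K^mh(z)\prod_{k=1}^n\frac{\rho\,(z-z_k)}{\rho^2-(\bar z_k-2)(z-2)} .
$$
Each factor in the product has modulus $1$ on $\partial\mathbb D$, so $|h|\le1$ on $\mathbb D$. At $z=2$, \eqref{fb} gives $1\le K^m|h(2)|(8/\rho)^n$. Consequently
$$
n\le\kappa m,\qquad |h(2)|\ge K^{-m}.
$$
The function $-\log|h|$ is nonnegative and harmonic in $|z-2|<8$. By Harnack's inequality, $|h|\ge K^{-3m}$ in $|z-2|\le4$. Since $2\rho\le K$ and $n\le2m$, we obtain
\begin{equation}\label{low}
|f(z)|\ge K^{-4m}\prod_{k=1}^n|z-z_k|,\qquad |z-2|\le4 .
\end{equation}

The proof of $n\le\kappa m$ also applies to the finite dimensional system on $P\cH$. In the original units it shows that, for every $t$,
\begin{equation}\label{count}
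\text{each of $\AB$ and $\cA^P$ has at most $\kappa\,m(t)$ eigenvalues with $|\im z-t|\le b$.}
\end{equation}
When $m(t)=0$ this follows from \eqref{neumann}.

\medskip
{\bf Step 4.} The effect of the truncation. Now take $t=\im\zeta$, so that $\zeta\in[-1,1]$ after the translation. In both (i) and (ii) the assumption implies $R\ge C\ge2L$, and so $EQ=0$. For $z\in\mathbb D$ we have
$$
(z-\cA_0)QG_s=Q-Q\cB_sG_s ,
$$
and $|z-i\omega_j|\ge R/2$ for the discarded frequencies. This identity and its analogue for the adjoint give
$$
\|QG_s\|\le4/R,\qquad \|G_sQ\|\le4/R .
$$
Therefore $G_s-G_1=(1-s)G_sWG_1$ has norm at most $8/R$. Since $EWE=0$, $EW=E\cB Q$ and $WE=Q\cB E$,
$$
F_s-F_1=(1-s)E\cB QG_s\cB_sE-E\cB(G_s-G_1)\cB_sE+(1-s)E\cB G_1Q\cB E .
$$
It follows that $\|F_s-F_1\|\le16/R$.

If $z\in Z\cap\mathbb D$, some $F_s(z)$ is singular. The smallest singular value of $F_1(z)$ is then at most $16/R$, and $|f(z)|\le16K^{m-1}/R<K^m/R$. With \eqref{low} this gives
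\begin{equation}\label{prod}
\prod_{k=1}^n|z-z_k|<\frac{K^{5m}}R\qquad\text{for }z\in Z,\ |z-\zeta|\le1 .
\end{equation}

\medskip
{\bf Step 5.} Conclusion. By Chebyshev's inequality, a monic polynomial of degree $n$ has modulus at least $(\delta/4)^n$ at some point of $[0,\delta]$. Apply this to $x\mapsto\prod_k(x-|z_k-\zeta|)$. We find $x\in[0,\delta]$ such that, on the circle $|z-\zeta|=x$,
$$
\prod_{k=1}^n|z-z_k|\ge(\delta/4)^n\ge(\delta/4)^{\lfloor\kappa m\rfloor}\ge K^{5m}/R .
$$
By \eqref{prod} this circle misses $Z$. In particular $x>0$, because $\zeta\in Z$. The eigenvalues of $\cA^Q$ satisfy $|\im z|\ge R-1$, so none lies inside the circle. Now $(*)$ proves (i).

For (ii), apply Chebyshev's inequality on $[0,\delta']$ only to the zeros with $|z_k-\zeta|\le\gamma$. There are at most $q$ of them. Each of the others is at distance at least $\gamma/2$ from the resulting circle. On this circle the product is at least $(\gamma/2)^{2m}(\delta'/4)^q=K^{5m}/R$, and we conclude in the same way.
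\end{proof}

\begin{proof}[Proof of Corollary \ref{char}]
Assume (a). For $0<\varepsilon\le b$ put $R_0=b(Cb/\varepsilon)^{\lfloor\kappa m_*\rfloor}\ge b$. By Theorem \ref{main}, for any modal projection, each eigenvalue with $R(\im\zeta)\ge R_0$ has a partner within distance $\varepsilon$. For $\cA^N$ this covers the strip $|\im z|\le\omega_N-R_0$. We have to show that the strip contains $\eta_p^N$ and $\nu_p$ for $|p|\le N-r$, with $r=O(R_0)$.

For $\eta_p^N$ this follows from \eqref{count}, since $|\im\eta_p^N|\le\omega_N+b$. For $\nu_p$, use the projection on $V_1,\dots,V_N$. By \eqref{count}, all but $O(R_0)$ of its $N$ discrete eigenvalues have imaginary part in $[\omega_1+2R_0,\omega_N-2R_0]$. Their partners give at least $N-O(R_0)$ eigenvalues of $\AB$ with $0<\im\nu\le\omega_N-R_0$. The first index with $\im\nu_p>0$ does not depend on $N$. Hence $\im\nu_p\le\omega_N-R_0$ for $N>r$ and $p\le N-r$, with $r=O(R_0)$. The modes $V_{-1},\dots,V_{-N}$ give the lower bound. This proves (b) and the estimate of $r$.

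Clearly (b) implies (c). Suppose now that \eqref{D} fails, and let $\beta>0$. By the pigeonhole principle there are disjoint blocks of positive indices $\{N_k-k+1,\dots,N_k+k\}$, $k\ge1$, such that the frequencies of the $k$th block differ by at most $1/k$. Take $BB^*=\beta\Pi$, where $\Pi$ is the orthogonal projection on the closed span of
$$
v_{N_k+1-l}+v_{N_k+l},\qquad 1\le l\le k,\quad k\ge1 .
$$
The system splits into undamped oscillators and coupled pairs. Let $\omega$ be one of the frequencies of a pair in the $k$th block, and let $e^{zt}u$, with $\|u\|=1$, be a solution for this pair. Then $|z|/\omega\to1$ as $k\to\infty$, and
$$
(z+\omega^2/z+\beta\Pi)u=z^{-1}(\omega^2-A)u=O(1/k).
$$
So $z+\omega^2/z$ is within $O(1/k)$ of $0$ or $-\beta$. Its real part is $(1+\omega^2/|z|^2)\re z$. Hence the real parts of the eigenvalues of $\AB$ approach the set $\{0,-\beta/2\}$ at high frequency.

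For $N=N_k$, the projection keeps one member of each pair of the $k$th block. This produces $k$ equations $z^2+\beta z/2+\omega^2=0$. For large $k$ their $2k$ roots have real part $-\beta/4$, and they are at distance at least $\beta/8$ from $\sigma(\AB)$. Since \eqref{U} excludes only $2r$ indices, it fails for every $r$ when $\varepsilon<\beta/8$. Thus (c) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{absc}]
For $|t|\le T_N$ we have $R(t)\ge\Lambda_N-T_N$. By \eqref{filter}, the number $\delta$ in Theorem \ref{main} tends to zero uniformly in the strip. This gives the first assertion and $\mu_N\le\mu(\AB)+\varepsilon_N$. For large $N$, any fixed $\nu\in\sigma(\AB)$ and its partner both lie in the strip, so $\liminf\mu_N\ge\re\nu$. The last assertion follows from the boundedness of $m$ and Theorem \ref{ren}.
\end{proof}

\section{Matrix formulation and optimality of the estimates}\label{s4}

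In the basis of retained modes, $\cA^P$ has entries $i\omega_j\delta_{jk}-\langle\cB V_k,V_j\rangle$. For system \eqref{second} it is convenient to use the matrices $A_N=\operatorname{diag}(\omega_1^2,\dots,\omega_N^2)$ and $D_N=(\langle BB^*v_k,v_j\rangle)_{j,k\le N}$. The characteristic polynomial of $\cA^N$ is then
\begin{equation}\label{chi}
\chi_N(z)=\det(z^2+zD_N+A_N).
\end{equation}
Explicit matrices show that the dependence on the local count cannot be avoided.

\begin{proposition}\label{opt}
\begin{itemize}
\item[(i)] Let $\cA_0,P,b,t$ be given, with $R=R(t)\ge b$. Suppose that $[t-b/2,t+b/2]$ contains exactly $k\ge1$ frequencies. Then there is $\cB$ with $\|\cB\|\le b$ such that
$$
it\in\sigma(\cA^P),\qquad \dist(it,\sigma(\AB))\ge\frac b2\Big(\frac b{4R}\Big)^{1/k}.
$$
\item[(ii)] Let $\omega_j=j$ for $j\in\Z^*$, and let $k\ge1$ be an integer. There are $c>0$ and a self-adjoint $\cB$ with $0\le\cB\le2k$ for which \eqref{U} requires $r\ge c\,\varepsilon^{-k}$ for all small $\varepsilon$.
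\end{itemize}
\end{proposition}

\begin{remark}
Taking $k=m(t)$ in (i) shows that the exponent in Theorem \ref{main}(i) cannot exceed $1/m$. Adding $bI$ to $\cB$ makes this example dissipative and only translates both spectra. For equally spaced frequencies $m_*=O(1+b)$. So (ii) shows that the power of $1/\varepsilon$ in Corollary \ref{char} has the right order of growth in $b$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{opt}]
(i) Relabel the $k$ modes in the interval as $V_1,\dots,V_k$, and let $V_0$ be a discarded mode with $|\omega_0-t|=R$. Let $\cB'V_j=i(\omega_j-t)V_j$ for $1\le j\le k$, and let $\mathcal S$ be the cyclic shift $V_0\mapsto V_1\mapsto\dots\mapsto V_k\mapsto V_0$. Both operators vanish on all other modes. Put $\cB=\cB'-\frac b2\mathcal S$.

On the span of $V_1,\dots,V_k$, the operator $\cA^P-it$ is nilpotent. On the span of $V_0,\dots,V_k$, the eigenvalues of $\AB-it$ solve $w^k(w\mp iR)=(b/2)^{k+1}$. A root with $|w|\le b/2$ therefore satisfies $2R|w|^k\ge(b/2)^{k+1}$. The remaining eigenvalues of $\AB-it$ have modulus larger than $b/2$.

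(ii) Let $J_3=\operatorname{diag}(j-\frac{k+1}2)_{1\le j\le k}$. Let $J_1$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{j(k-j)}$. These are the spin matrices of the irreducible representation of $\mathfrak{sl}_2$ of dimension $k$. Thus $\|J_1\|=(k-1)/2$. The matrix $X=iJ_3-J_1$ represents a nonzero nilpotent element, so $X^k=0\ne X^{k-1}$. Choose a unit vector $v$ with $\langle X^{k-1}v,v\rangle\ne0$.

Let $(n_s)_{s\ge1}$ be a rapidly increasing sequence of positive integers. On the modes with indices $n_s+1,\dots,n_s+k$ and $n_s+k+s+1$ put
$$
\cB=kI+\begin{pmatrix}J_1&v\\ v^*&0\end{pmatrix},
$$
and put $\cB=0$ on the other modes. Then $0\le\cB\le2k$. Let $\eta_s=-k+i(n_s+\frac{k+1}2)$ and $R_s=s+\frac{k+1}2$. At $z=\eta_s+w$, the characteristic polynomial of the $s$th block equals
$$
w^k(w-iR_s)-\sum_{l=0}^{k-1}\langle X^lv,v\rangle w^{k-1-l}.
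$$
Its constant term is nonzero and independent of $s$. For small $c_1>0$ and large $s$ it has no root with $|w|\le c_1s^{-1/k}$. The other eigenvalues of $\AB$ are at distance at least $1$ from $\eta_s$.

For $N=n_s+k+s$, the number $\eta_s$ is an eigenvalue of $\cA^N$. At least $N$ eigenvalues lie below it and at least $s$ above it, so its index satisfies $1\le p\le N-s$. Thus \eqref{U} forces $c_1s^{-1/k}\le\varepsilon$ for all $s\ge\max(r,s_0)$, with $s_0$ independent of $\varepsilon$. This proves (ii).
\end{proof}

\section{Some applications}\label{s5}

\subsection{Damped wave equation}
Consider $u_{tt}-u_{xx}+2a(x)u_t=0$ on $(0,1)$, with Dirichlet conditions. The frequencies are $j\pi$, $j\in\Z^*$, so \eqref{D} holds. Hence \eqref{U} holds for every $a\in L^\infty(0,1)$ and every $\varepsilon>0$, with a suitable $r$. Moreover $\mu_N$ tends to the best decay rate as soon as $T_N\to\infty$ and $N\pi-T_N\to\infty$. This covers the large dampings tested in \cite{AC}, such as $10\chi_{(0.1,0.5)}$, for which H2 and H3 fail.

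\subsection{Damped Euler--Bernoulli beam equation}
For $u_{tt}+u_{xxxx}+2a(x)u_t=0$ on $(0,1)$, with hinged ends, the frequencies are $\pm j^2\pi^2$. The choice $T_N=N^2\pi^2+b$ satisfies \eqref{filter} and deletes no eigenvalue of $\cA^N$. So, for every $a\in L^\infty(0,1)$, the error tends to zero uniformly over all $2N$ discrete eigenvalues, and the unfiltered discrete abscissa tends to the best decay rate.

\subsection{Damped Schr\"odinger and plate equations}
On $\Omega=(0,\pi)^d$ we consider
\begin{align}
&u_t-i\Delta u+a(x)u=0, && u=0\ \text{ on }\partial\Omega,\label{schr}\\
&u_{tt}+\Delta^2u+2a(x)u_t=0, && u=\Delta u=0\ \text{ on }\partial\Omega.\label{plate}
\end{align}
Condition \eqref{D} fails for $d\ge2$. Nevertheless, for these dampings it is enough to remove a band of fixed width.

\begin{theorem}\label{cube}
Let $a\in L^\infty(\Omega)$, and assume that $a$ is Riemann integrable if $d\ge3$. Let $\AB$ be the generator of \eqref{schr} or \eqref{plate}. For each $\varepsilon>0$ there is $R_0$ such that, for every modal projection $P$, every eigenvalue $\zeta$ of $\cA^P$ or $\AB$ with $R(\im\zeta)\ge R_0$ has a partner within distance $\varepsilon$. In particular \eqref{muN} holds under the first two conditions of \eqref{filter}.
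\end{theorem}

We use two known facts on $L^2$-normalized eigenfunctions $\varphi$ of the Laplacian on $\mathbb T^d=\mathbb R^d/2\pi\Z^d$. For $d\le2$ they are uniformly bounded in $L^4$ (Zygmund \cite{Zy}). For every $d$, each weak-$*$ limit of measures $|\varphi|^2dx$ is absolutely continuous (Bourgain, see \cite{Ja} and \cite[Corollary 2]{AM}). The nested localization in the next proof is due to M.~Lindner and M.~Seidel \cite{LS}. The operators on sublattices that it produces are similar to those in \cite{AM}.

\begin{lemma}\label{countable}
Let $g\in L^\infty(\mathbb T^d)$ be complex valued, and Riemann integrable if $d\ge3$. There are at most countably many $\lambda\in\mathbb C$ for which the operators $H_n=-\Delta+g-n-\lambda$ satisfy
$$
\inf\{\|H_nu\|:\ n\in\Z,\ u\in H^2(\mathbb T^d),\ \|u\|=1\}=0 .
$$
\end{lemma}

\begin{proof}
Fix such a $\lambda$.

\medskip
{\bf Step 1.} We show that for each $\delta\in(0,1/2]$ there is a trigonometric polynomial $\tilde g$ such that
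\begin{equation}\label{approx}
\|(g-\tilde g)u\|\le\delta\,(\|u\|+\|H_nu\|)\qquad\text{for all }n,u .
\end{equation}
Let $g_\alpha$ be the Fej\'er means of $g$, and let $e_\alpha$ be the supremum of $\|(g-g_\alpha)\varphi\|$ over normalized eigenfunctions. We claim that $e_\alpha\to0$. For $d\le2$ this follows from H\"older's inequality, since $g_\alpha\to g$ in $L^4$.

For $d\ge3$, suppose that along a subsequence $\|(g-g_\alpha)\varphi_\alpha\|\ge c>0$ and $|\varphi_\alpha|^2dx$ converges to a measure $\mathfrak m$. Let $s>0$. The set where the oscillation of $g$ is at least $s$ is compact and Lebesgue null. It therefore has a closed neighbourhood $F$ with $\mathfrak m(F)<s^2$. Outside $F$ we have $|g-g_\alpha|\le2s$ for large $\alpha$. Hence $c^2\le4s^2(1+\|g\|_\infty^2)$, which is false for small $s$. The claim follows.

For an integer $J\ge1$, split $u$ into its components in the eigenspaces with eigenvalue in $[n-J,n+J]$ and a remainder. This gives
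$$
\|(g-g_\alpha)u\|\le e_\alpha\sqrt{2J+1}\,\|u\|+2\|g\|_\infty J^{-1}\|(-\Delta-n)u\| .
$$
Taking first $J$ and then $\alpha$ large, we obtain \eqref{approx}.

\medskip
{\bf Step 2.} We identify functions with their Fourier coefficients, so that supports are subsets of $\Z^d$. We show that there is $D=D(\delta)$ with the following property. If $u$ is a finitely supported unit vector with $\|H_nu\|\le1$, then there is a unit vector $u'$ with
\begin{equation}\label{loc}
\operatorname{supp}u'\subset\operatorname{supp}u,\qquad
\operatorname{diam}\operatorname{supp}u'\le D,\qquad
\|H_nu'\|\le\|H_nu\|+10\delta .
\end{equation}
Let $\tilde H_n=H_n-(g-\tilde g)$, and let $c_j$ be the Fourier coefficients of $\tilde g$. Let $\theta$ be the $\ell^2$-normalized indicator function of a cube in $\Z^d$, and let $\theta_x$ be its translate by $x$. We take the cube so large that $\sum_j|c_j|\,\|\theta-\theta_j\|\le\delta$.

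We have $\sum_x\|\theta_xu\|^2=1$, and the shift $S_j$ by $j$ satisfies $\sum_x\|[S_j,\theta_x]u\|^2=\|\theta-\theta_j\|^2$. By Minkowski's inequality and \eqref{approx},
$$
\Big(\sum_x\|\tilde H_n\theta_xu\|^2\Big)^{1/2}\le\|\tilde H_nu\|+\delta\le\|H_nu\|+3\delta .
$$
So some $u'=\theta_xu/\|\theta_xu\|$ satisfies $\|\tilde H_nu'\|\le\|H_nu\|+3\delta$. A second use of \eqref{approx} gives $(1-\delta)\|H_nu'\|\le\|H_nu\|+4\delta$, and \eqref{loc} follows.

\medskip
{\bf Step 3.} For each $\alpha\ge1$ choose $n_\alpha$ and a finitely supported unit vector $u$ with $\|H_{n_\alpha}u\|\le2^{-\alpha}$. Apply Step 2 successively with $10\delta=2^{-l}$, for $l=\alpha,\alpha-1,\dots,1$. We obtain unit vectors $u_{\alpha,l}$ with nested supports, of diameters at most $D_l$ independent of $\alpha$, such that $\|H_{n_\alpha}u_{\alpha,l}\|\le2^{1-l}$.

Choose $k_\alpha\in\operatorname{supp}u_{\alpha,1}$ and move this point to the origin. Then $u_{\alpha,l}$ is supported in the ball of radius $D_l$, and $-\Delta-n_\alpha$ becomes multiplication by the integers
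$$
h_\alpha(j)=|k_\alpha+j|^2-n_\alpha .
$$
Along a diagonal subsequence, $u_{\alpha,l}$ converges to a unit vector $u_l$ for each $l$. We may also assume that, for each $j$, either $h_\alpha(j)$ is eventually equal to a constant $h(j)$, or $|h_\alpha(j)|\to\infty$. Let $X$ be the set of points of the first kind. Since $\|h_\alpha u_{\alpha,l}\|$ is bounded, each $u_l$ is supported in $X$.

Let $H_{X,h}$ be the sum of multiplication by $h$ and the compression of $g$ to $\ell^2(X)$. In the limit, $\|(H_{X,h}-\lambda)u_l\|\le2^{1-l}$ for all $l$. Hence $\lambda\in\sigma(H_{X,h})$.

The functions $h_\alpha(j)-|j|^2$ are affine. So $X$ is stable under $(j_1,j_2,j_3)\mapsto j_1-j_2+j_3$, which means that it is a coset of a subgroup of $\Z^d$, and $h(j)-|j|^2$ is affine and integer valued on $X$. There are only countably many such pairs $(X,h)$. Each $H_{X,h}$ has compact resolvent, because $h(j)\to\infty$ as $|j|\to\infty$. Thus $\lambda$ belongs to a fixed countable set.
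\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
Let
$$
\psi(z)=\inf\{\|(z+in-\AB)Y\|:\ n\in\Z,\ Y\in\mathcal D(\cA_0),\ \|Y\|=1\}.
$$
This function is Lipschitz and $i\Z$-periodic, and $\psi\ge b$ for $|\re z|\ge2b$. Where $\psi(z)>0$, the point $z$ is not an eigenvalue and $\|(z-\AB)^{-1}\|\le1/\psi(z)$.

The zero set of $\psi$ is countable. For \eqref{schr} this follows from Lemma \ref{countable}, after extending $u$ oddly and $a$ evenly in each variable. For \eqref{plate} we use the unitary coordinates $w_\pm=(u_t\mp i\Delta u)/\sqrt2$, in which
$$
(\AB w)_\pm=\mp i\Delta w_\pm-a(w_++w_-).
$$
Let $(n_\alpha,w^\alpha)$ be a minimizing sequence for $\psi(z)=0$. If $n_\alpha$ is bounded, then $z\in\sigma(\AB)+i\Z$. If $n_\alpha\to\pm\infty$ along a subsequence, then $\|w^\alpha_\mp\|=O(1/|n_\alpha|)$. Hence $(z+in_\alpha\pm i\Delta+a)w_\pm^\alpha\to0$, and the lemma applies again.

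We can therefore choose a locally finite, $i\Z$-periodic grid of horizontal and vertical lines, with spacings at most $\varepsilon/2$, that avoids the zeros of $\psi$. By periodicity and compactness, the resolvent of $\AB$ is bounded on this grid.

Next, with $Z$ as in the proof of Theorem \ref{main}, we claim that
\begin{equation}\label{far}
R(\im z)\le12b\,\big(1+3b\|(z-\AB)^{-1}\|\big)\qquad\text{for }z\in Z\setminus\sigma(\AB).
\end{equation}
To see this, assume $b=1$ and $R=R(\im z)>0$. Put $z_0=2+i\im z$ and $U_s=(z_0-\cA(s))^{-1}$, so that $\|U_s\|\le1$. As in Step 4 of that proof, $QU_s$ and $U_sQ$ have norm at most $2/R$, and hence $\|U_s-U_1\|\le4/R$. If $\cA(s)Y=zY$ with $\|Y\|=1$, then $Y=(z_0-z)U_sY$ and $|z_0-z|\le3$. Thus
$$
\|(I-(z_0-z)U_1)Y\|\le12/R .
$$
The operator on the left has inverse $I+(z_0-z)(z-\AB)^{-1}$, which proves \eqref{far}.

The function $R(\cdot)$ is $1$-Lipschitz. So if $R(\im\zeta)\ge R_0$, with $R_0$ large and independent of $P$, then $\zeta$ lies in a cell of the grid whose boundary misses $Z$ and which contains no eigenvalue of $\cA^Q$. Property $(*)$ gives a partner in the same cell. Finally, \eqref{muN} follows as in Corollary \ref{absc}.
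\end{proof}

\subsection{2D damped wave equation}
On $\Omega=(0,\pi)^2$ consider
\begin{equation}\label{wave2}
u_{tt}-\Delta u+2a(x,y)u_t=0,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Let $v_1,v_2,\dots$ be the functions $\frac2\pi\sin kx\sin ly$, $k,l\ge1$, listed in any order of nondecreasing frequency $\sqrt{k^2+l^2}$. Counting lattice points gives $\omega_N\asymp\sqrt N$ and $m(t)=O(1+|t|)$. For every $a\in L^\infty(\Omega)$, Corollary \ref{absc} thus gives $\mu_N\to\mu(\AB)$ whenever
$$
T_N\to\infty,\qquad T_N=o(\log N).
$$
This filter is much more severe than that of Theorem \ref{cube}. The next result shows that the two equations do behave differently.

\begin{theorem}\label{square}
There is $\beta_0>0$ such that the following holds for \eqref{wave2} with
$$
a(x,y)=\beta\Big(2+\frac1{100}\cos x+\cos y\Big),\qquad 0<\beta\le\beta_0 .
$$
For every integer $n\ge1$ there are infinitely many $N$ for which $\cA^N$ has an eigenvalue $\eta$ with
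\begin{equation}\label{spur}
|\eta-i(\omega_N-n)|\le2\beta,\qquad \dist(\eta,\sigma(\AB))\ge\beta/4 .
\end{equation}
Moreover, for $\varepsilon<\beta/4$, property \eqref{U} fails for every $r$.
\end{theorem}

The proof exploits the steps in the boundary of the set of retained lattice points. We first record a consequence of the classical Liouville transformation.

\begin{lemma}\label{mathieu}
There are absolute constants $c_0,C_0>0$ with the following property. Let $c,\lambda\in\mathbb C$, with $\lambda\ne0$ and $|c|\le c_0|\lambda|$. If $-u''+2c\cos y\;u=\lambda u$ has a nonzero $2\pi$-periodic solution, then for some integer $k$
$$
|\lambda-k^2|\le C_0\big(1+|c|^2/|\lambda|\big).
$$
\end{lemma}

\begin{proof}
Put $s=c/\lambda$ and $g(y)=(1-2s\cos y)^{1/2}$. The mean of $g$ over a period is $g_0=1+O(|s|^2)$. Let $\xi(y)=g_0^{-1}\int_0^yg$. For small $s$, the function $\xi(y)-y$ is holomorphic, periodic and $O(|s|)$ in $|\im y|<3$. By the contraction principle there is an inverse $y(\xi)$ in $|\im\xi|<1$, and $y(\xi)-\xi$ has the same three properties.

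The function $U(\xi)=y'(\xi)^{-1/2}u(y(\xi))$ is periodic and not identically zero on the real axis. It satisfies
$$
U''+\big(\lambda g_0^2+\tfrac12\{y,\xi\}\big)U=0,
$$
where the Schwarzian derivative $\{y,\xi\}$ is $O(|s|)$ by Cauchy's estimates. The periodic operator $-d^2/d\xi^2$ is self-adjoint, so $\lambda g_0^2$ is within $O(|s|)$ of some $k^2$. Finally $\lambda g_0^2-\lambda=O(|c|^2/|\lambda|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{square}]
Fix $n\ge1$ and put $\tau=1/100$. For large $j$ let $\ell=2^j$, let $N=N_j$ be the index of the eigenfunction with $(k,l)=(\ell^2,\ell)$, and set
$$
\Lambda=\omega_N=\sqrt{\ell^4+\ell^2}=\ell^2+\tfrac12+o(1),\qquad
\zeta=\zeta_j(w)=i(\Lambda-n)+\beta w .
$$
Implied constants in Steps 1--4 may depend on $n$ and $\beta$.

\medskip
{\bf Step 1.} We show that for small $\beta_0$ and large $j$, the operator $\AB$ has no eigenvalue $\zeta_j(w)$ with $|w|\le7/4$.

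Suppose that $\zeta$ is such an eigenvalue, and write $\zeta+2\beta=s+it$. Then
$$
\beta/4\le s\le4\beta,\qquad \dist(t,\Z)\ge\tfrac12-2\beta-o(1).
$$
The odd extension of the eigenfunction to $\mathbb T^2$ solves $(X_1+X_2)u=-(\zeta^2+4\beta\zeta)u$, where
$$
X_1=-\partial_x^2+2\beta\tau\zeta\cos x,\qquad X_2=-\partial_y^2+2\beta\zeta\cos y .
$$
The solutions form a finite dimensional space of smooth functions. It is invariant under the commuting operators $X_1,X_2$, so it contains a common eigenvector. We obtain periodic eigenvalues $\lambda_1,\lambda_2$ of equations as in Lemma \ref{mathieu}, with $|c|\le2\beta t$ and
\begin{equation}\label{sum}
\lambda_1+\lambda_2=t^2-2ist+O(1).
\end{equation}

Choose $\beta_0<\min\{c_0/4,\ 1/(32C_0),\ 1/20\}$. If both $|\lambda_1|$ and $|\lambda_2|$ are at least $t/2$, the lemma and the imaginary part of \eqref{sum} give $\beta t/2\le16C_0\beta^2t+O(1)$. This is false for large $t$. If one of them is less than $t/2$, the other eigenvalue is $t^2+O(t)$, and the lemma shows that it equals $k^2+O(1)$ for some integer $k\ge0$. The real part of \eqref{sum} gives $|t^2-k^2|\le t/2+O(1)$. Hence $|t-k|\le\frac14+o(1)$, which contradicts the bound on $\dist(t,\Z)$.

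\medskip
{\bf Step 2.} The effect of adding the last eigenfunction. Let
$$
M_j(w)=\frac{\zeta^2+\zeta D_N+A_N}{2\beta\zeta}.
$$
We label the eigenfunctions by $(p,q)=(k-\ell^2,l-\ell)$, so that $v_N$ is the basis vector $e_0$ at the origin. By \eqref{chi} and Cramer's rule,
\begin{equation}\label{cramer}
\Gamma_j(w):=\langle M_j(w)^{-1}e_0,e_0\rangle=2\beta\zeta\,\frac{\chi_{N-1}(\zeta)}{\chi_N(\zeta)} .
\end{equation}
Let $C_1$ and $C_2$ be the operators that average the two nearest neighbours in $p$ and in $q$. The off-diagonal part of $M_j$ is a compression of $\tau C_1+C_2$, of norm at most $1+\tau$. The diagonal entry for a frequency $\omega\le\Lambda$ is $2+(\zeta^2+\omega^2)/(2\beta\zeta)$. Its real part is
$$
2+\tfrac12(1+\omega^2/|\zeta|^2)\re w\ge2-|w|(1+o(1)).
$$
So $M_j^{-1}$ is bounded for large $j$, locally uniformly in the disc $\mathbb D_0=\{|w|<1-\tau\}$.

For the eigenfunction $(p,q)$ we have
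$$
\omega^2-\Lambda^2=2\ell^2p+p^2+2\ell q+q^2 .
$$
When $|p|,|q|\le\ell/2$, this has the sign of $p$ if $p\ne0$, and the sign of $q$ if $p=0$. In that box the set of the first $N$ eigenfunctions therefore coincides with
$$
S=\{(p,q)\in\Z^2:\ p\le-1\}\cup\{(0,q):\ q\le0\},
$$
and the diagonal entry of $M_j$ is $w+2-i(p+n)/\beta+O(\ell^{-1}(1+p^2+q^2))$.

For $X\subset\Z^2$, let $M_X(w)$ be the compression to $\ell^2(X)$ of
$$
w+2-i(p+n)/\beta+\tau C_1+C_2 .
$$
For $w\in\mathbb D_0$ its inverse, which we extend by zero, is given by a geometrically convergent Neumann series around the diagonal part. Hence $u=M_S^{-1}e_0$ decays exponentially in $|p|+|q|$. The function $\Gamma(w)=\langle u,e_0\rangle$ does not vanish in $\mathbb D_0$, because $\re\Gamma=\re\langle M_Su,u\rangle>0$.

Let $\tilde u$ be the restriction of $u$ to $|p|,|q|\le\ell/4$. The preceding estimates give $\|M_j\tilde u-e_0\|=O(1/\ell)$. Thus $\Gamma_j=\Gamma+O(2^{-j})$, locally uniformly in $\mathbb D_0$. By Cauchy's estimates, $\phi_j=\Gamma_j'/\Gamma_j$ and $\phi=\Gamma'/\Gamma$ satisfy
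\begin{equation}\label{conv}
\phi_j(w)=\phi(w)+O(2^{-j}),\qquad |w|\le0.98 .
\end{equation}

\medskip
{\bf Step 3.} We prove that $\phi$ has no holomorphic extension to $|w|<1.02$.

Let $S'=S\setminus\{0\}$, and let $\Pi$ be the projection on $e_0$. Removing one row and one column changes the inverse by an operator of rank one:
\begin{equation}\label{rank}
M_{S'}^{-1}-M_S^{-1}=-\Gamma^{-1}M_S^{-1}\Pi M_S^{-1}.
\end{equation}
Since $\Gamma'=-\langle M_S^{-2}e_0,e_0\rangle$, the trace of this operator is $\phi$. Let $\varrho(p,q)$ be the diagonal entries of $M_S^{-1}$. As $S'=S-(0,1)$, those of $M_{S'}^{-1}$ are $\varrho(p,q+1)$. The series for the trace converges absolutely and telescopes in $q$, so
$$
\phi=\sum_p\big(\varrho(p,+\infty)-\varrho(p,-\infty)\big).
$$
By the Neumann series, these two limits are the diagonal entries of $M_X^{-1}$ for the half-planes $X=\{p\le-1\}$ and $X=\{p\le0\}$, respectively.

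Let $Y^-$ and $Y^+$ be the compressions of $i(p+n)/\beta-\tau C_1$ to the half-lines $p\le-1$ and $p\le0$. A Fourier transform in $q$ gives
\begin{equation}\label{int}
\phi(w)=\frac1\pi\int_0^\pi\Theta(w+2+\cos y)\,dy,\qquad
\Theta(\xi)=\tr\big[(\xi-Y^-)^{-1}-(\xi-Y^+)^{-1}\big].
\end{equation}
Here the difference of resolvents has rank one, as in \eqref{rank}, and is bounded uniformly in $y$. This justifies exchanging the sum and the integral.

The diagonal part of $Y^\pm$ has a simple eigenvalue $0$, at $p=-n$, and its other eigenvalues have modulus at least $1/\beta$. So $Y^\pm$ has exactly one eigenvalue $\theta^\pm$ in $|\xi|<5$, this eigenvalue is simple, and $|\theta^\pm|\le\tau$. After subtraction of the two polar parts, the difference of resolvents is holomorphic in this disc and has rank at most three. Hence
$$
\Theta(\xi)=\frac1{\xi-\theta^-}-\frac1{\xi-\theta^+}+\Theta_0(\xi),
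$$
with $\Theta_0$ holomorphic in $|\xi|<5$.

We have $\theta^+\ne\theta^-$. Otherwise the eigenvectors $f^\pm$, extended by zero, would solve the same three-term recurrence for $p\le-1$. Their Wronskian $f^+(p)f^-(p+1)-f^+(p+1)f^-(p)$ would be constant there, and it tends to zero at $-\infty$. At $p=-1$ this gives $f^+(0)f^-(-1)=0$. But an eigenvector that vanishes at the endpoint of its half-line vanishes identically, by the recurrence.

Now let
$$
I(\xi)=\frac1\pi\int_0^\pi\frac{dy}{\xi+\cos y}=(\xi^2-1)^{-1/2},\qquad \xi\notin[-1,1].
$$
By \eqref{int}, in $\mathbb D_0$ we have
$$
\phi(w)=I(w+2-\theta^-)-I(w+2-\theta^+)+\phi_0(w),
$$
with $\phi_0$ holomorphic in $|w|<2$. Let $\theta$ be one of $\theta^\pm$ with the larger real part, and let $\theta'$ be the other. The segment $w=\theta-1+x$, $0\le x\le1$, lies in $|w|\le1.01$ and ends in $\mathbb D_0$. A holomorphic extension of $\phi$ would be given by the same formula for $0<x\le1$. As $x\to0$, the term $I(1+x)$ is unbounded. The term $I(1+x+\theta-\theta')$ stays bounded, because $1+\theta-\theta'\notin[-1,1]$. So no extension exists.

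\medskip
{\bf Step 4.} Proof of \eqref{spur}. We use an overconvergence argument of Bernstein--Walsh type. Suppose that for all large $j$, neither $\cA^{N_j}$ nor $\cA^{N_j-1}$ has an eigenvalue $\zeta_j(w)$ with $|w|\le3/2$. By \eqref{cramer}, $\phi_j$ is then a sum of at most $4N_j$ terms $\pm(w-w')^{-1}$ with $|w'|>3/2$. Since $N_j\le\Lambda^2\le2\cdot16^j$, the function $\phi_j$ is holomorphic and $O(2^{4j})$ in $|w|\le5/4$.

By \eqref{conv} and Hadamard's three circles theorem,
$$
\max_{|w|\le1.02}|\phi_{j+1}-\phi_j|=O\big(2^{-j(1-5\vartheta)}\big),\qquad
\vartheta=\frac{\log(1.02/0.98)}{\log(1.25/0.98)}<0.17 .
$$
So $\phi_j$ converges uniformly in $|w|\le1.02$, and its limit extends $\phi$. This contradicts Step 3.

Hence, for infinitely many $j$, one of the two matrices has an eigenvalue $\eta=\zeta_j(w)$ with $|w|\le3/2$. By Step 1 it is at distance at least $\beta/4$ from $\sigma(\AB)$. The eigenfunction $(k,l)=(\ell^2,\ell-1)$ precedes $v_{N_j}$, so $\omega_{N_j}-\omega_{N_j-1}\to0$. Thus \eqref{spur} holds in either case.

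\medskip
{\bf Step 5.} Failure of \eqref{U}. It remains to locate the index of $\eta$. Constants are now independent of $n$ and $N$. Write $-i\cA^N-\omega_N=H_0+H_1$, where $H_0$ is diagonal with entries $\omega_p-\omega_N$, $1\le|p|\le N$, and $\|H_1\|\le b:=7\beta$. The Dyson series and H\"older's inequality for Schatten norms give
$$
|\tr e^{H_0+H_1}-\tr e^{H_0}|\le(e^b-1)\tr e^{H_0}\le\tfrac12\tr e^{H_0}.
$$
For large $N$ and each $1\le k\le\omega_N/2$, there is $l\ge1$ with $\omega_N-1\le\sqrt{k^2+l^2}<\omega_N$. Therefore, for some $c>0$,
$$
\sum_p e^{\im\eta_p^N-\omega_N}\ge\tfrac12\tr e^{H_0}\ge c\,\omega_N .
$$
By \eqref{count}, the eigenvalues with $\im\eta_p^N\le\omega_N-n+1$ contribute $O(e^{-n}\omega_N)$ to this sum. Each of the others contributes at most $e^b$.

Fix $n$ large. Then at least $c'\omega_N$ eigenvalues lie above the eigenvalue $\eta$ in \eqref{spur}, for some $c'>0$. At least $N$ lie below it, since $\chi_N$ has real coefficients. Its index thus satisfies $1\le p\le N-c'\omega_N$. So \eqref{U} fails for every $r$ when $\varepsilon<\beta/4$.
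\end{proof}

\section{Conclusions}
For bounded perturbations of a skew-adjoint operator with compact resolvent, the accuracy of the projection method is controlled by the distance to the discarded frequencies and by the local number of frequencies. For second order systems, \eqref{D} is exactly the condition under which the uniform approximation of Ammari and Castro holds for all bounded dampings. With a suitable filter the discrete abscissa converges even without \eqref{D}.

For the wave equation on a square we have not determined the best filter. The eigenvalues of modulus $o(\log N)$ are reliable for every bounded damping, while removing a band of fixed width below the cut-off is not always enough. The behaviour between these two ranges remains open.

\end{document}
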